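# A Short Proof That Linear (Hyper) Self-Attention Learns Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear self-attention is one of the few attention models whose training can be analyzed exactly. Ustaomeroglu and Qu (2025) proved that gradient flow drives its training error to zero on pairwise interaction tasks, provided the labels are realizable and the inputs satisfy a rank condition. Their proof bounds the spectrum of a matrix that changes during training. We give a three-step proof that needs no spectral estimate and no formula for the gradient. It uses a rescaling symmetry, convexity in the attention matrix, and the Cauchy–Schwarz inequality. The same steps remove the rank condition, give convergence to the optimal error for arbitrary labels, and apply to linear HyperAttention of every order.

## 1 Introduction

Attention is the central operation of the Transformer (Vaswani et al., 2017), and training even one attention layer is a nonconvex problem. Ustaomeroglu and Qu (2025), cited below as UQ, study this problem by treating tokens as interacting entities. Their main result, Theorem 4.4, says that gradient flow on one linear self-attention layer converges to zero training error. Their generalization theorems then describe what a model with zero training error has learned.

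Their convergence proof spends its effort in three places.

(i) It computes both gradients and derives an equation for the residuals, governed by a time-dependent kernel. We never compute a gradient or track a residual.

(ii) It bounds the least eigenvalue of a sum of Kronecker products, uniformly in time. This requires a rank assumption on the data, called *versatility*. We use neither the bound nor the assumption.

(iii) It converts the eigenvalue bound into decay of the loss through two further lemmas. We integrate the tangent-line inequality of a convex function.

Our argument starts from the fact that the loss is convex in the attention matrix when the value vector is frozen. The value vector does move, so the attention matrix that fits the data moves too. However, this moving target stays in a fixed ball, and the speed of its motion turns out to be irrelevant. The loss accumulated up to time $t$ is at most the radius of the ball times the distance traveled by the flow. Gradient flow on a nonnegative loss travels only $O(\sqrt t)$, so the loss tends to zero.

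Our contributions are the following.

- In Section 4, we obtain UQ's convergence theorem under weaker hypotheses and with an explicit error bound. Appendix A contains the whole proof, which relies only on the one-line identity of Section 3.
- Also in Section 4, we recover the exponential rate implicit in UQ's proof and their generalization theorems. The convergence proof does not use these supplements.
- In Section 5, we apply the same proof to linear HyperAttention.

**Related Works.**

**Convergence of Linear Attention.** The closest work is UQ, and we know of no other proof of their theorem. We keep two of their ingredients and derive both again: the conservation law in their Lemma C.2, and the rescaled teacher matrix with which they factor the residual. What changes is the argument that leads from these ingredients to convergence. Zhang, Frei and Bartlett (2024) treat linear attention for in-context regression by combining a conservation law with a Polyak–Łojasiewicz inequality.

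**Conservation Laws in Factorized Models.** Conserved differences of squared norms are standard (Arora et al., 2018; Du et al., 2018), as is their derivation from symmetry (Kunin et al., 2021). Li et al. (2023) use such a law for a grouped parametrization close to the one below. Min et al. (2021) show that an initial imbalance between layers gives exponential convergence in linear networks, even with rank-deficient data. Their argument is spectral. We follow it for the supplementary Proposition 4.4, but not for the main theorem.

**Comparison Arguments.** Comparing the iterate with a reference point through convexity is a classical technique. Zinkevich (2003) lets the reference point move and pays for the length of its path. Here we pay for the length of the learner's path instead. Fatkhullin et al. (2024) also obtain global rates from convexity inside a nonconvex problem, working with an invertible reparametrization.

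## 2 Preliminaries

**Linear Self-Attention.** Let $\mathcal S$ be a finite vocabulary with an embedding $x:\mathcal S\to\mathbb R^d$. A sequence $\mathcal X=(\mathcal X(1),\dots,\mathcal X(L))$ is encoded by the matrix $X\in\mathbb R^{L\times d}$ with rows $x(\mathcal X(i))^\top$. We write $s_\nu$ for the number of occurrences of $\nu$ in $\mathcal X$. The layer is

$$\mathrm{SA}_{C,W}(X)=(XCX^\top)XW,\qquad C\in\mathbb R^{d\times d},\quad W\in\mathbb R^{d\times d_2}.$$

When $d_2=1$, we write $w$ for $W$. Norms and inner products are Euclidean for vectors and Frobenius for matrices.

**Orthonormal Embeddings.** As in UQ (Section 3 and the opening of Appendix C), we take $d=|\mathcal S|$ with orthonormal embeddings. Remark C.2 shows that this convention cannot simply be dropped.

We use the embeddings as the coordinate basis. This change of parameters is a linear isometry, so it preserves gradient flow. Thus $C_{\mu\nu}=x(\mu)^\top Cx(\nu)$ and $w_\nu=\langle x(\nu),w\rangle$. Column $\nu$ of $C$ is denoted $c_\nu$.

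## 3 Representing Mutual Interactions

Let $d_2=1$, and suppose position $i$ holds the token $\mu$. Grouping equal tokens gives

$$[\mathrm{SA}_{C,w}(X)]_i=\sum_{j=1}^L C_{\mu,\mathcal X(j)}\,w_{\mathcal X(j)}=\sum_{\nu\in\mathcal S}s_\nu A_{\mu\nu},\qquad A:=C\operatorname{diag}(w).\tag{1}$$

In particular, the choice $C_{\mu\nu}=f(\mu,\nu)$ represents any pairwise interaction $y_i=\sum_j f(\mathcal X(i),\mathcal X(j))\,w_{\mathcal X(j)}$. This is the construction in UQ's Theorem 3.1.

We need two consequences of (1).

- **(P1)** For fixed $w$, the output is linear in $C$.
- **(P2)** The output depends on the parameters only through $A$, whose columns are $w_\nu c_\nu$.

## 4 Training and Generalization

**Setup and Notation.** For training data $(X^{(n)},y^{(n)})_{n=1}^B$, the loss is

$$\mathcal L(C,w)=\frac1B\sum_{n=1}^B\bigl\|\mathrm{SA}_{C,w}(X^{(n)})-y^{(n)}\bigr\|^2 .$$

Gradient flow is $\dot C=-\nabla_C\mathcal L$, $\dot w=-\nabla_w\mathcal L$. A constant learning rate only rescales time. We write $\mathcal L(t)$ for the loss along the flow.

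For each token $\mu$, let $S_\mu$ be the matrix whose rows are the count vectors $s^{(n)}$ of the training sequences containing $\mu$. UQ make the following two assumptions.

**Assumption 4.1 (Versatility).** Every $S_\mu$ has full column rank. In this case, set $\zeta=\min_\mu\sigma_{\min}(S_\mu)>0$.

**Assumption 4.2 (Weak Realizability).** Some pair $(C^*,w^*)$ has $\mathcal L(C^*,w^*)=0$.

### 4.1 Convergence

**Theorem 4.3 (Convergence).** *Let $d=|\mathcal S|$ and $d_2=1$. Suppose that $C(0)=0$ and $|w_\nu(0)|\ge b>0$ for all $\nu\in\mathcal S$. For any training data, gradient flow exists for all $t\ge0$. For every pair $(C^*,w^*)$ and every $t>0$,*

$$\mathcal L(t)\le\mathcal L(C^*,w^*)+\frac{\|C^*\operatorname{diag}(w^*)\|}{b}\sqrt{\frac{\mathcal L(0)}{t}}.\tag{2}$$

*Hence $\mathcal L(t)\to\inf\mathcal L$. Under Assumption 4.2, the training error converges to zero.*

The proof is in Appendix A. UQ's Theorem 4.4 is the last assertion, under the additional hypotheses that Assumption 4.1 holds and that every $w_\nu(0)$ is positive.

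Their statement gives no rate, but their proof yields an exponential one. For completeness, Appendix B recovers it. Let $T$ be the fixed linear map that sends $A$ to the scaled training outputs:

$$(TA)_{n,i}=B^{-1/2}\sum_\nu s^{(n)}_\nu A_{\mathcal X^{(n)}(i),\nu}.$$

Let $\sigma$ be its least nonzero singular value.

**Proposition 4.4 (Exponential Rate).** *In the setting of Theorem 4.3, Assumption 4.2 implies $\mathcal L(t)\le e^{-4b^2\sigma^2t}\mathcal L(0)$. Under Assumption 4.1, $\sigma^2\ge\zeta^2/B$.*

### 4.2 Test and Length Generalization

The role of versatility is to identify the learned function. The next statement is UQ's rank argument written in terms of $A$. It is proved in Appendix B.

**Proposition 4.5 (Generalization).** *Let $d_2$ be arbitrary, and let Assumption 4.1 hold. Two layers that agree on the training inputs agree on all sequences of all lengths.*

Suppose a teacher layer generates the labels. A layer with zero training error then equals the teacher on all inputs, which gives UQ's Theorem 4.6. Now suppose the teacher is valid at every length. A layer with zero population error at the training length agrees with it on every sequence of positive probability at that length, hence almost surely on the training inputs. The layer is therefore exact at every length, which gives their Theorem 4.8.

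### 4.3 Discussion

Appendix A uses only that the loss is smooth, nonnegative, convex in $C$, and a function of $C\operatorname{diag}(w)$. Bound (2) therefore also holds with a causal mask, with sequences of unequal lengths, and for any smooth nonnegative convex loss of the outputs. This includes the logistic loss, whose infimum need not be attained.

The restrictions on the output dimension and the embedding, which we share with UQ, have a different status. Appendix C shows that deleting either one makes the theorem false.

## 5 Extension to HyperAttention

UQ's linear HyperAttention of order $k+1$ lets a token interact with $k$-tuples of tokens. With scalar outputs and in the embedding basis, its output at a position holding $\mu$ is

$$\sum_{j_1\le\dots\le j_k}C_{\mu,\mathcal X(j_1),\dots,\mathcal X(j_k)}\,w_{\mathcal X(j_1),\dots,\mathcal X(j_k)}=\sum_{\nu\in\mathcal S^k}\Gamma_\nu\,C_{\mu\nu}w_\nu .$$

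Here $\Gamma_\nu$ counts the index tuples $j_1\le\dots\le j_k$ whose tokens spell $\nu$. Regard $C$ as a matrix with columns indexed by $\mathcal S^k$. Then (P1) and (P2) hold, so Appendix A proves the following result word for word.

**Theorem 5.1 (Convergence of HyperAttention).** *Theorem 4.3 holds for linear HyperAttention of every order $k+1$, with $\nu$ ranging over $\mathcal S^k$.*

UQ (Appendix G.4) give a separate proof for order three, under a rank assumption on the vectors $\Gamma^{(n)}$. That assumption is also unnecessary.

## 6 Conclusion

Linear self-attention reaches zero training error on realizable tasks because a symmetry keeps an exact fit inside a fixed ball, and convexity then bounds the accumulated loss by the length of the trajectory. Diversity of the data affects the exponential rate and the behavior on new inputs, but convergence does not depend on it. A natural next question is which initializations give the same guarantee for vector outputs.

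## Appendix A. Proof of Theorem 4.3: Convergence

Write $A^*=C^*\operatorname{diag}(w^*)$, $\mathcal L^*=\mathcal L(C^*,w^*)$ and $R=\|A^*\|/b$.

**Step 1: The trajectory is short.** Let $\theta=(C,w)$. Since $\dot{\mathcal L}=-\|\dot\theta\|^2$, the loss is nonincreasing. Since also $\mathcal L\ge0$, Cauchy–Schwarz gives

$$\int_0^t\|\dot\theta\|\le\Bigl(t\int_0^t\|\dot\theta\|^2\Bigr)^{1/2}\le\sqrt{t\,\mathcal L(0)}.\tag{3}$$

The vector field is polynomial and (3) rules out blow-up, so the flow exists for all time.

**Step 2: The values stay away from zero.** By (P2), the loss is unchanged under $(c_\nu,w_\nu)\mapsto(e^{\tau}c_\nu,e^{-\tau}w_\nu)$. Differentiating at $\tau=0$ gives $\langle c_\nu,\nabla_{c_\nu}\mathcal L\rangle=w_\nu\,\partial_{w_\nu}\mathcal L$, that is, $\langle c_\nu,\dot c_\nu\rangle=w_\nu\dot w_\nu$. As $c_\nu(0)=0$,

$$w_\nu(t)^2=w_\nu(0)^2+\|c_\nu(t)\|^2\ge b^2.\tag{4}$$

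**Step 3: Compare with a moving target.** Set $K(t)=A^*\operatorname{diag}(w(t))^{-1}$. Then $\|K\|\le R$ by (4), and $\mathcal L(K,w)=\mathcal L^*$ by (P2). By (P1), the function $\mathcal L(\cdot,w)$ is convex, so at every time

$$\mathcal L(C,w)-\mathcal L^*\le\langle\nabla_C\mathcal L,\,C-K\rangle=\langle\dot C,K\rangle-\langle\dot C,C\rangle\le R\,\|\dot\theta\|-\frac12\frac{d}{dt}\|C\|^2 .$$

Integrate over $[0,t]$. Using that the loss is nonincreasing, that $C(0)=0$, and (3), we get

$$t\,\bigl(\mathcal L(t)-\mathcal L^*\bigr)\le R\sqrt{t\,\mathcal L(0)} .$$

This is (2). Since $(C^*,w^*)$ was arbitrary, $\mathcal L(t)\to\inf\mathcal L$. Under Assumption 4.2 this infimum is zero. ∎

## Appendix B. Proofs of Propositions 4.4 and 4.5

Under Assumption 4.1, every matrix $\Delta$ satisfies

$$\|T\Delta\|^2=\frac1B\sum_\mu\sum_n s^{(n)}_\mu\bigl(\Delta_{\mu,:}\,s^{(n)}\bigr)^2\ge\frac1B\sum_\mu\bigl\|S_\mu\Delta_{\mu,:}^\top\bigr\|^2\ge\frac{\zeta^2}{B}\|\Delta\|^2.\tag{5}$$

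The first inequality holds because $s^{(n)}_\mu\ge1$ whenever sequence $n$ contains $\mu$.

**Proof of Proposition 4.4.** Under Assumption 4.2, $\mathcal L=\|r\|^2$ with $r=T(A-A^*)$. Since $r$ lies in the range of $T$, the adjoint satisfies $\|T^\top r\|\ge\sigma\|r\|$. This is the usual Polyak–Łojasiewicz inequality for least squares (see Karimi et al., 2016). The chain rule gives $\nabla_C\mathcal L=2(T^\top r)\operatorname{diag}(w)$. By (4),

$$-\dot{\mathcal L}\ge\|\nabla_C\mathcal L\|^2\ge4b^2\|T^\top r\|^2\ge4b^2\sigma^2\mathcal L .$$

Thus $e^{4b^2\sigma^2t}\mathcal L(t)$ is nonincreasing. The bound on $\sigma$ follows from (5). ∎

**Proof of Proposition 4.5.** Fix an output coordinate, and let $A$ and $A'$ be the matrices in (1) for the two layers. Agreement on the training inputs means $T(A-A')=0$, so $A=A'$ by (5). By (1), this coordinate agrees on every sequence. ∎

## Appendix C. The Restrictions on Outputs and Embeddings

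Both examples below satisfy Assumptions 4.1 and 4.2.

**Remark C.1 (Vector Outputs).** Take one token, one sequence of length one, $d_2=2$, and the label $(1,-1)$. The output is $CW$ with $C$ a scalar. At $C=0$ and $W=(1,1)$, both gradients vanish and the loss is $2$.

**Remark C.2 (Arbitrary Embeddings).** Let $\mathcal S=\{1,\dots,5\}$, $d=5$, and $x(\nu)=(1,\nu,\nu^2,0,0)^\top$. Train on all sequences of length two, which form a versatile set. Start at $C=0$ and $w=(1,0,0,0,0)^\top$, so that $\langle x(\nu),w\rangle=1$ for all $\nu$.

Generate the labels by a teacher $(M,v)\in\mathbb R^{3\times3}\times\mathbb R^3$, padded with zeros. The initial $w$-gradient is zero. The initial $C$-gradient is supported on the upper-left $3\times3$ block and is bilinear in $(M,v)$; call it $\Phi_v(M)$. The map $\Phi_v$ acts on a space of dimension nine, so $\det\Phi_{-v}=-\det\Phi_v$. By continuity, there are a unit vector $v$ and a matrix $M\ne0$ with $\Phi_v(M)=0$. For this teacher, the flow never moves.

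It remains to check that the labels are not all zero. For any embedding, grouping tokens as in (1) shows that the scaled labels equal $TA^*$, where

$$A^*_{\mu\nu}=\bigl(x(\mu)^\top Mx(\nu)\bigr)\bigl(x(\nu)^\top v\bigr).$$

If the labels vanished, (5) would give $A^*=0$. Any three of the embeddings span $\mathbb R^3$, so at least three have $x(\nu)^\top v\ne0$. The matrix $M$ would annihilate those three, forcing $M=0$. Hence the loss stays at a positive value.
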